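# The odds of opinion polarization under isotropic prejudices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Friedkin-Johnsen (FJ) model is called polarizing when some vector of initial opinions becomes more polarized. We ask how large the set of such vectors can be. First, we measure polarization by the squared distance from neutrality and draw the direction of the initial opinion vector uniformly at random. We prove that the probability of polarization is then at most 1/2, for every network and all susceptibilities for which the model is stable, and we characterize equality. The bound holds for every row-stochastic matrix. Secondly, for the variance of opinions under the same distribution, we prove the bound 1/2 under an explicit mixing condition, and the bound 1/2 + o(1) for all large networks. Thirdly, we show that counting dimensions gives the opposite picture: on a weighted undirected network with n ≥ 3 nodes, all nonzero vectors of a subspace of dimension n − 2 can be polarizing for the distance from neutrality. This dimension is optimal.

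## I. Introduction

Averaging one's opinion with those of others looks like a moderating force, yet it can move a group towards the extremes. Biondi, Boldrini, Passarella and Conti [1] made this precise for the Friedkin-Johnsen (FJ) model [2], in which a row-stochastic matrix $H$ maps the initial opinions, or *prejudices*, to the final ones. They call a model polarizing if at least one prejudice vector increases a given index. For the indices that measure distance from neutrality, they show that this happens exactly when $H$ is not doubly stochastic.

Since one vector suffices, this definition does not say whether polarization is the rule or the exception. The experiments in [1] suggest the exception, because none of the random prejudices tested there increases a quadratic index. But can one design a network on which polarization is more likely than not?

Our main contribution is a negative answer for the squared distance from neutrality and isotropic prejudices: **a row-stochastic matrix lengthens at most half of the vectors on the unit sphere** (Theorem 1). The constant is attained in every dimension $n\ge2$. As a second contribution, we obtain the same bound for the variance of opinions, exactly under a mixing condition and asymptotically in general (Theorem 3). Finally, we show that the polarizing subspace $V_{>1}$ of [1] has largest possible dimension $n-2$ when $n\geq 3$ (Theorem 4). Thus Theorem 1 cannot be proved by pairing each expanding singular direction with a contracting one.

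### A. Background and motivation

Gionis *et al.* [3] and Dandekar *et al.* [4] proved conservation and depolarization properties of FJ variants on undirected graphs. Chen *et al.* [5] studied worst-case and expected values of conflict indices over the prejudices. To our knowledge, the largest probability that FJ increases an index has not been studied.

The expected change of the squared norm is easily seen to be nonpositive. Bounds for centered Gaussian quadratic forms, such as those of He *et al.* [6] and Veraar [7], then keep the probability of polarization below an absolute constant smaller than 1. Székely and Bakirov [8] solved the extremal problem for nonnegative forms with given mean. However, no argument using only the sign of the mean can reach 1/2. To see this, let $\Pi=I-\mathbf 1\mathbf 1^T/n$, let $A=\sqrt{n/(n-1)}\,\Pi$, and let $g$ be standard Gaussian. Then $\|Ag\|^2-\|g\|^2$ has mean zero, but it is positive with probability tending to $\Pr(g_1^2<1)\approx0.68$.

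We therefore prove finer spectral inequalities for stochastic matrices, and a criterion that turns them into a probability bound. The criterion starts from Imhof's inversion formula [9]. One of its steps moves the integration contour to a curve of constant phase. This is the classical steepest-descent idea, whose zero-phase version Kwaśnicki [10] developed for a class of distributions containing ours. The construction in Theorem 4 rests on a phenomenon found by Charles *et al.* [11]: a symmetric nonnegative matrix with zero diagonal can have only two nonpositive eigenvalues.

## II. Modelling framework

### A. The Friedkin-Johnsen models

We use the terminology of [1]. There are $n\ge2$ nodes, a row-stochastic influence matrix $W$, and a diagonal matrix $\Lambda$ of susceptibilities $\lambda_i\in[0,1]$. Node $i$ is *stubborn* if $\lambda_i=0$ and *naive* if $\lambda_i=1$. The generalized model (gFJ) is
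$$z(k+1)=(I-\Lambda)s+\Lambda Wz(k).$$
We assume that $\Lambda W$ is stable, meaning that its spectral radius is less than 1. The final opinion vector is then
$$z=Hs,\qquad H=(I-\Lambda W)^{-1}(I-\Lambda).$$
The Neumann series shows that $H$ is nonnegative. Since $(I-\Lambda W)\mathbf 1=(I-\Lambda)\mathbf 1$, it is row-stochastic.

The variational model (vFJ) is the special case specified by social weights $\hat w_{ij}\ge0$ and self-weights $\hat w_{ii}>0$, with equilibrium equations
$$s_i=z_i+\sum_{j\ne i}\frac{\hat w_{ij}}{\hat w_{ii}}(z_i-z_j).\tag{1}$$

Let $h_i^T$ be the $i$-th row of $H$, and let $\|\cdot\|$ be the Euclidean norm. We set
$$\delta_i=1-\|h_i\|^2,\qquad \tau=\sum_i\delta_i,\qquad d=H^T\mathbf 1-\mathbf 1.$$
The number $\delta_i\geq 0$ measures how much node $i$ mixes different prejudices. It vanishes exactly when $z_i$ is a copy of one prejudice. Note that $\mathbf 1^Td=0$.

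### B. Polarization metrics

The global indices of [1] fall into three classes:

- the Absolute class, $P_3(x)=\|x\|^2$ and $P_2=P_3/n$;
- the Dispersion class, $P_1(x)=\|\Pi x\|^2$ and $GDI=nP_1$;
- the Total class, $P_4(x)=\sum_i|x_i|$.

The shift of an index $\Phi$ is $\Delta_\Phi(s)=\Phi(Hs)-\Phi(s)$.

**Definition 1 (Probability of polarization).** For an Absolute or Dispersion index $\Phi$, let $p_\Phi(H)=\Pr(\Delta_\Phi(s)>0)$, where $s$ is uniform in the Euclidean unit ball.

The sign of the shift depends only on the direction of $s$. Hence every *isotropic* law, that is, every rotation-invariant law without an atom at 0, gives the same probability. In the proofs we use a standard Gaussian vector $g$.

## III. gFJ polarizes at most half of the directions for the Absolute indices

### A. Polarization under $P_2$ and $P_3$

**Theorem 1 (Probability of polarization with $P_2,P_3$).** *For every row-stochastic $n\times n$ matrix $H$,*
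$$p_{P_2}(H)=p_{P_3}(H)\le\tfrac12 .$$
*Equality holds if and only if all entries of $H$ are 0 or 1 and its largest column sum is 2.*

For an example of equality, let node 2 be naive and listen only to node 1, and let all other nodes be stubborn. Then $\Delta_{P_3}(s)=s_1^2-s_2^2$. Giving node 1 more followers increases the largest possible shift, but makes a positive shift less likely. Since only stochasticity is assumed, the theorem also covers every finite time when $z(0)=s$, and any linear averaging process whose time-varying weights do not depend on the opinions.

The proof has a spectral and an analytic ingredient. Given real numbers $\mu_1,\dots,\mu_n$ with sum $-\tau$, and $a\ge0$, define
$$C(a)=\sum_j\max\{-a,\min\{\mu_j,a\}\},\qquad N(a)=\#\{j:|\mu_j|>a\}.$$
Writing $x_+=\max\{x,0\}$, we have
$$C(a)=-\tau+\sum_j(-\mu_j-a)_+-\sum_j(\mu_j-a)_+.\tag{2}$$

**Lemma 1 (Clipped traces).** *Let $H$ be row-stochastic, and let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $H^TH-I$, whose sum is $-\tau$. For every $a>0$:*

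*(i) $\mu_1+\mu_n\ge-\tau$;*

*(ii) $C(a)\le0$ if $N(a)\le2$;*

*(iii) $C(a)\le\tau/3$.*

*Proof.* See Appendix A. ∎

**Theorem 2 (A criterion for Gaussian quadratic forms).** *Let $\mu_1,\dots,\mu_n$ be real numbers, not all zero, with $\tau=-\sum_j\mu_j\ge0$. Suppose that*
$$C(a)\le\frac\tau3\,(N(a)-2)_+\qquad\text{for all }a>0.\tag{3}$$
*Then $\Pr(\sum_j\mu_jg_j^2>0)\le1/2$. Equality requires $\sum_j\mu_j=\sum_j\mu_j^3=0$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 1.* The shift $\Delta_{P_3}(g)$ has the law of $\sum_j\mu_jg_j^2$, with $\mu_j$ as in Lemma 1. If all $\mu_j$ vanish, the probability is zero. Otherwise Lemma 1(ii) and (iii) give (3), and Theorem 2 gives the bound.

Equality forces $\tau=0$, so every row of $H$ is a coordinate vector. Then $H^TH$ is diagonal, and the $\mu_j$ are the column sums minus one. An integer $\mu\ge-1$ satisfies $\mu^3\ge\mu$, strictly if $\mu\ge2$. Therefore all column sums are at most 2, and they are not all 1. Conversely, for such a matrix the nonzero $\mu_j$ are $+1$ and $-1$ in equal numbers. The shift is then symmetric and has no atom at zero. ∎

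*Remark.* Isotropy cannot be replaced by independence and symmetry. Let every node copy node 1, and let the $s_i$ be independent, equal to 0 with probability $\varepsilon$ and to a uniform sign otherwise. Then $P_3$ increases with probability $(1-\varepsilon)(1-(1-\varepsilon)^{n-1})$, which can be arbitrarily close to 1.

### B. Polarization under $P_1$ and $GDI$

**Theorem 3 (Probability of polarization with $P_1,GDI$).** *Let $H$ be row-stochastic, and write $p=p_{P_1}(H)=p_{GDI}(H)$.*

*(i) If $\tau+\|d\|^2/n\ge3$, then $p<1/2$.*

*(ii) In all cases, $p\le\frac12+O(n^{-1/4}\sqrt{\log n})$, with an absolute implied constant.*

*(iii) For every $n$, some gFJ model has $p=\frac2\pi\arctan\sqrt{1-2/n}$.*

*In particular, the supremum of $p$ over gFJ models with $n$ nodes tends to 1/2.*

*Proof.* See Appendix C. ∎

The condition in (i) is mild. Since $\delta_i\ge1-\max_jh_{ij}$, it holds as soon as six nodes give weight at most 1/2 to every prejudice.

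It also holds when there are no self-loops and all nodes have a common susceptibility $\lambda$ with $n\lambda(1-\lambda)\ge3$. Indeed, $H=(1-\lambda)I+\lambda WH$ gives $h_{ii}\ge1-\lambda$. Hence all off-diagonal entries are at most $\lambda$, and the same identity gives $h_{ii}\le1-\lambda+\lambda^2$. Thus $\delta_i\ge\lambda(1-\lambda)$. This covers both networks of [1] with $\lambda=0.8$.

### C. The remaining indices

For $P_4$, there is an elementary counterpart when the prejudices are uniform in a cube.

**Lemma 2 (Probability of polarization with $P_4$).** *If $s$ is uniform in $[-1,1]^n$ or $[0,1]^n$, then $\Pr(\Delta_{P_4}(s)>0)\le1/2$. On $[0,1]^n$, equality holds whenever $H$ is not doubly stochastic.*

*Proof.* The triangle inequality gives $\Delta_{P_4}(s)\le\sum_jd_j(|s_j|-\frac12)$, with equality on $[0,1]^n$. The right-hand side is symmetric, and it has a density when $d\ne0$. ∎

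This is consistent with Tables IV and V of [1], where the random prejudice increases $P_4$ in four of the six configurations.

*Remark.* We do not treat the local index $NDI(x)=\sum_{i,j}w_{ij}(x_i-x_j)^2$. Theorem 2 of [1] states that gFJ never increases it, but this fails for general directed influence graphs. Take $w_{11}=w_{21}=w_{32}=w_{42}=1$, with node 2 naive and the other three nodes stubborn. Then $s=(1,0,0,0)$ gives $z=(1,1,0,0)$, and $NDI$ grows from 1 to 2.

## IV. vFJ can polarize on a subspace of codimension two

Biondi *et al.* look for polarizing prejudices in the space $V_{>1}$ spanned by the right singular vectors of $H$ with singular value greater than 1. By the Courant-Fischer theorem, $\dim V_{>1}$ is the largest dimension of a subspace on which $\Delta_{P_3}$ is positive definite. Theorem 1 might suggest that this dimension is at most $n/2$, but it can be much larger.

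**Theorem 4 (Dimension of the polarizing subspace).** *For $n\ge3$, every row-stochastic $H$ satisfies $\dim V_{>1}\le n-2$. Equality is attained by vFJ on a weighted undirected graph with no stubborn or naive nodes.*

*Proof.* Lemma 1(i) gives $\mu_2+\dots+\mu_{n-1}\le0$. Hence $\mu_{n-1}\le0$, which proves the bound.

For the construction, let $B_{ii}=0$ and $B_{ij}=(i-j)^2-\frac12$ for $i\ne j$. On the $(n-2)$-dimensional space
$$\mathcal Y=\Big\{y:\sum_iy_i=\sum_iiy_i=0\Big\}$$
we have $y^TBy=\frac12\|y\|^2$. Choose the symmetric social weights $\hat w_{ij}=B_{ij}K^{-|i-j|}$ for $i\ne j$, and the self-weights $\hat w_{ii}=K^{2i}/\varepsilon$. Equation (1) becomes $s=z+\varepsilon Lz$, where $L$ does not depend on $\varepsilon$. Therefore
$$\Delta_{P_3}(s)=-2\varepsilon z^TLz-\varepsilon^2\|Lz\|^2.$$
Substituting $z_i=K^iy_i$ gives
$$-2z^TLz=2\sum_{i\ne j}B_{ij}K^{-|i-j|}\big(K^{j-i}y_iy_j-y_i^2\big).$$
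As $K\to\infty$, the coefficients of this form converge to those of $y^TBy$. Fix $K$ large enough that the form is positive definite on $\mathcal Y$. For small $\varepsilon>0$, the shift is also positive definite on $\mathcal Y$, and the linear map $y\mapsto s$ is injective. ∎

## V. Conclusions

With isotropic prejudices, no stable FJ model makes an increase of $P_2$ or $P_3$ more likely than not, even though all but two singular directions can be expanding. For $P_1$ and $GDI$, the same threshold holds under the condition of Theorem 3(i), and asymptotically without it. We have not proved the exact bound for these two indices when $\tau+\|d\|^2/n<3$. We also leave open whether Theorem 1 holds for prejudices uniform in a cube.

## Appendix A: Proof of Lemma 1

The matrix $G=HH^T-I$ has eigenvalues $\mu_j\ge-1$, diagonal entries $-\delta_i$, and nonnegative off-diagonal entries.

**(i)** An eigenvector for $\mu_n$ lies in the span of two nonnegative unit vectors $p,q$ with disjoint supports. (If it has entries of both signs, normalize its positive and negative parts. Otherwise split its support, adding a coordinate if necessary.) The compression of $G$ to this plane has eigenvalue $\mu_n$, and its other eigenvalue is at most $\mu_1$. Hence
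$$\mu_1+\mu_n\ge p^TGp+q^TGq\ge-\sum_i\delta_i(p_i^2+q_i^2)\ge-\tau.$$

**(ii)** If no eigenvalue is below $-a$, the claim follows from (2). If exactly one is below $-a$ and exactly one is above $a$, then $C(a)=-\tau-\mu_n-\mu_1\le0$ by (i).

In the remaining case no eigenvalue exceeds $a$, so $K=aI-G\succeq0$. Let $D$ be diagonal with entries $\sqrt{a/(a+\delta_i)}\le1$. Then $DKD=aI-B\succeq0$, where $B$ is symmetric and entrywise nonnegative, with zero diagonal. By the Perron-Frobenius theorem, the spectral radius of $B$ is its largest eigenvalue, which is at most $a$. Thus the eigenvalues of $DKD$ lie in $[0,2a]$ and sum to $na$. They are also the eigenvalues of $K^{1/2}D^2K^{1/2}\preceq K$. Consequently,
$$na\le\sum_j\min\{a-\mu_j,2a\}=na-C(a).$$

**(iii)** For $a\ge1$, use (2) and $\mu_j\ge-1$. For $0<a<1$, set
$$\phi(x)=\min\{2a,(x-1+a)_+\},$$
so that $C(a)=\operatorname{tr}\phi(H^TH)-na$. The function $\phi$ is nondecreasing and 1-Lipschitz. By monotonicity of eigenvalues,
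$$A\preceq A'+Y,\quad Y\succeq0\quad\Longrightarrow\quad\operatorname{tr}\phi(A)\le\operatorname{tr}\phi(A')+\operatorname{tr}Y.\tag{4}$$
We split $H^TH=\sum_ih_ih_i^T$ into *concentrated* rows, with $\delta_i<1/3$, and *diffuse* rows, with $\delta_i\ge1/3$. Let $r$ be the number of diffuse rows.

Consider a concentrated row. Let $\eta$ be its largest entry and $e_{f(i)}$ the corresponding coordinate vector. We have $\eta\ge\|h_i\|^2>2/3$ and
$$\rho:=\|h_i\|^2-\eta^2\le(1-\eta)^2.$$
Hence $2\eta(1-\eta)\le\delta_i<1/3$, which gives $\eta>3/4$ and then $\rho\le\frac49\delta_i^2$. The matrix $h_ih_i^T-e_{f(i)}e_{f(i)}^T$ has rank at most two, and its two possibly nonzero eigenvalues are the roots of $x^2+\delta_ix=\rho$. The nonnegative root is at most $\delta_i/3$. Therefore
$$h_ih_i^T\preceq e_{f(i)}e_{f(i)}^T+Y_i,\qquad Y_i\succeq0,\quad\operatorname{tr}Y_i\le\delta_i/3.\tag{5}$$

Let $E$ be the sum of $e_{f(i)}e_{f(i)}^T$ over the concentrated rows. Its eigenvalues $k_1\ge\dots\ge k_n$ are nonnegative integers with sum $n-r$. Since $\phi(k)\le ak$ for such integers, $\operatorname{tr}\phi(E)\le a(n-r)$.

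Let $Z$ be the sum of $h_ih_i^T$ over the diffuse rows. Write the ordered eigenvalues of $E+Z$ as $k_j+\varepsilon_j$, where $\varepsilon_j\ge0$ and $\sum_j\varepsilon_j=\operatorname{tr}Z$. For an integer $k\ge0$ and $\varepsilon\ge0$,
$$\phi(k+\varepsilon)-\phi(k)\le a\varepsilon+a(1-a)\,\mathbb 1\{k\le1<k+\varepsilon\}.$$
Indeed, $\phi(x)\le ax$ on $[0,1]$, $\phi$ is constant on $[2,\infty)$, and $\phi(1+x)-a=\min\{a,x\}\le ax+a(1-a)$ for $x\ge0$.

Since $Z$ has rank at most $r$, interlacing shows that the indicator equals 1 for at most $r$ indices $j$. Thus
$$\operatorname{tr}\phi(E+Z)\le a(n-r)+a\operatorname{tr}Z+ra(1-a)=na+\sum_{i\text{ diffuse}}a(1-\delta_i-a).$$
Each summand is at most $(1-\delta_i)^2/4\le1/9\le\delta_i/3$. Combining this with (4) and (5) gives $C(a)\le\tau/3$. ∎

## Appendix B: Proof of Theorem 2

Adding zeros if necessary, assume $n\ge3$. Put $q(x)=1/(1+x^2)$ and $u=1-q$, and define
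$$\theta(t)=\frac12\sum_j\arctan(\mu_jt),\qquad m(t)=\prod_j(1+\mu_j^2t^2)^{-1/4},$$
$$v(t)=-\frac{tm'(t)}{m(t)}=\frac12\sum_ju(\mu_jt).$$
The function $m$ decreases to zero, and $v$ increases. Imhof's formula [9] states that
$$F:=\Pr\Big(\sum_j\mu_jg_j^2>0\Big)=\frac12+\frac1\pi\int_0^\infty m(t)\sin\theta(t)\,\frac{dt}t,$$
and the integral converges absolutely. We will bound it through the truncated integral
$$J(t)=\int_0^tm(r)\sin\theta(r)\,\mathbb 1\{\theta(r)\ge-\pi/2\}\,\frac{dr}r.$$

**Step 1: $\pi(F-\frac12)\le J(\infty)$.**

In the upper half-plane, let $M(\zeta)=\exp(-\frac12\sum_j\operatorname{Log}(1-\mu_j\zeta))$. This function is holomorphic, and $M(it)=m(t)e^{i\theta(t)}$. At $\zeta=re^{i\alpha}$, the imaginary part of the exponent is
$$\vartheta(r,\alpha)=S(r,\alpha)\sin\alpha,\qquad S(r,\alpha)=\frac12\sum_j\int_0^{\mu_jr}\frac{dx}{1-2x\cos\alpha+x^2}.$$
Every term with $\mu_j\ne0$ has a negative $\alpha$-derivative, whatever the sign of $\mu_j$. Hence $\partial_\alpha\vartheta<0$ wherever $\vartheta<0$ and $\alpha\le\pi/2$. Also, $\liminf_{\alpha\downarrow0}\vartheta(r,\alpha)\ge0$, because the negative terms of $S$ stay bounded.

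Let $(r_1,r_2)$ be a component of $\{t>0:\theta(t)<-\pi/2\}$. By these two facts, for each $r$ in its closure there is a unique $\alpha(r)\in(0,\pi/2]$ with $\vartheta(r,\alpha(r))=-\pi/2$. The function $\alpha(r)$ is smooth by the implicit function theorem, and it equals $\pi/2$ at finite endpoints.

On the curve $\Gamma:r\mapsto re^{i\alpha(r)}$ we have $M=-i|M|$ and $d\zeta/\zeta=dr/r+i\,d\alpha$. Cauchy's theorem gives
$$\int_{r_1}^{r_2}m\sin\theta\,\frac{dt}t=\operatorname{Im}\int_\Gamma M(\zeta)\frac{d\zeta}\zeta=-\int_{r_1}^{r_2}|M(re^{i\alpha(r)})|\frac{dr}r\le0.$$
If $r_2=\infty$, the closing arc contributes nothing in the limit, since $M\to0$ uniformly at infinity. Summing over the components proves the claim.

**Notation for Steps 2 and 3.** Fix $t>0$ and let $T=\tau t$. Let $x_1\ge\dots\ge x_n$ be the numbers $|\mu_j|t$ in decreasing order, and put $C_t(y)=tC(y/t)$. For $x\ge0$,
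$$\int_0^\infty\min\{x,y\}\,du(y)=\int_0^xq(y)\,dy=\arctan x.$$
Together with (3), this gives
$$2\theta(t)=\int_0^\infty C_t(y)\,du(y),\qquad C_t(y)\le\frac T3\,\#\{j\ge3:x_j>y\}.\tag{6}$$
The inequality also holds at $y=0$, since $C_t(0)=0$.

**Step 2: a tail bound.** We show that, for every $t>0$,
$$J(\infty)\le J(t)+\frac{m(t)}{\max\{1,v(t)\}}.\tag{7}$$

Suppose that $v(t)\le1$. Then $u(x_3)\le2/3$, so $x_3\le\sqrt2$. Put $y_j=\min\{x_j,x_3\}$. By (6), $C_t(y)\le0$ for $y\ge x_3$. For $y<x_3$, lowering the clipping level from $x_3$ to $y$ changes the $j$-th term by at most $(y_j-y)_+$. Therefore $C_t(y)\le\sum_j(y_j-y)_+$ for all $y$, and
$$2\theta(t)\le\sum_j\int_0^{y_j}u(y)\,dy\le\sum_j\frac{y_j^2}4\le\sum_ju(y_j)\le2v(t).$$
Here we used $u(y)\le y/2$ and $y_j^2\le3$.

It follows that $\sin\theta\cdot\mathbb 1\{\theta\ge-\pi/2\}\le\min\{1,v\}=v/\max\{1,v\}$ at every point. Since $v$ increases and $\int_t^\infty m(r)v(r)\,dr/r=m(t)$, we obtain (7).

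**Step 3: a bound on the initial part.** Let
$$\kappa=\sin1,\qquad\Psi(t)=\kappa\operatorname{arsinh}(\tau t/2).$$
We show that
$$\frac{m(t)\sin\theta(t)}t\le-(m\Psi)'(t)\qquad\text{if }\tau t\le3\text{ and }\theta(t)\ge-\pi/2.\tag{8}$$

Let $\ell=(\max_j(-\mu_jt)-x_2)_+$, and write $x=x_2$ and $x'=x_2+\ell\le x_1$. If $\ell>0$, then (2) gives $C_t(x)=-T+\ell$, which is nonpositive by (6). Thus $0\le\ell\le T$ in all cases. For $y\ge x$, (2) also gives $C_t(y)\le-T+(x'-y)_+$. Hence
$$\int_x^\infty C_t(y)\,du(y)\le-(T-\ell)q(x)-\int_x^{x'}q(y)\,dy.\tag{9}$$

Let $\omega$ and $\bar q$ be the geometric and arithmetic means of $q(x)$ and $q(x')$. We have $q(x)\ge\omega$ and
$$\int_x^{x'}q(y)\,dy\ge\sin(\arctan x'-\arctan x)=\ell\omega.$$
So the right-hand side of (9) is at most $-T\omega$. Moreover, $(x+x')\omega=\sin(\arctan x+\arctan x')\le1$, which gives
$$q(x)-q(x')=\ell(x+x')\omega^2\le T\omega.$$
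Therefore $\bar q^2=\omega^2+\frac14(q(x)-q(x'))^2\le\omega^2(1+T^2/4)$. With $R=T/\sqrt{4+T^2}<1$, this yields $T\omega\ge2R\bar q$.

Put $U=\sum_{j\ge3}u(x_j)$. Using (6) on $[0,x]$ for the first inequality below, and $x'\le x_1$ for the second, we obtain
$$\theta\le\frac{TU}6-R\bar q,\qquad v\ge1-\bar q+\frac U2.\tag{10}$$
The sine is 1-Lipschitz and increases on $[-\pi/2,0]$. As $\theta\ge-\pi/2$, it follows that
$$\sin\theta\le\frac{TU}6-\sin(R\bar q)\le\frac{TU}6-\kappa R\bar q.$$

We have $t\Psi'=\kappa R$, and concavity gives $\Psi\ge\kappa R$. Concavity also gives $\Psi\ge T/3$ for $T\le3$, because
$$\kappa\operatorname{arsinh}(3/2)>0.84\cdot1.194>1.\tag{11}$$
By the second inequality in (10),
$$v\Psi-t\Psi'\ge(1-\bar q)\kappa R+\frac{TU}6-\kappa R\ge\sin\theta.$$
Multiplying by $m/t$ proves (8).

**Step 4: the phase moves slowly.** For $x\ge0$,
$$0\le\arctan x-\frac x{1+x^2}\le\frac\pi2u(x).$$
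With $x=\tan\psi$, the middle expression is $\psi-\sin\psi\cos\psi\ge0$. The function $\frac\pi2\sin^2\psi-\psi+\sin\psi\cos\psi$ vanishes at $0$ and $\pi/2$. Its derivative $\sin\psi\,(\pi\cos\psi-2\sin\psi)$ changes sign once, from positive to negative, which proves the upper bound. Summing over $j$ yields
$$|\theta(t)-t\theta'(t)|\le\frac\pi2v(t).\tag{12}$$

**Step 5: conclusion.** Suppose first that $\tau=0$. Then (6) gives $\theta\le0$, so $J(\infty)\le0$. Unless $\theta\equiv0$, the phase lies in $(-\pi/2,0)$ on some interval, and the inequality is strict. If $\theta\equiv0$, its Taylor expansion gives $\sum_j\mu_j^3=0$.

Now let $\tau>0$. We prove that $J(\infty)<0$. If $\theta>-\pi/2$ on $[0,3/\tau]$, then (8) and (11) give $J(3/\tau)<-m(3/\tau)$, and (7) finishes this case.

Otherwise, let $t_1\le3/\tau$ be the first point at which $\theta=-\pi/2$. Let $t_0\ge0$ be the last zero of $\theta$ before $t_1$, and put $v_1=v(t_1)$. By (8), $J(t_0)\le0$. On $[t_0,t_1]$, the function $\sigma=-\theta$ takes values in $[0,\pi/2]$, and (12) gives $t\sigma'\le\sigma+\pi v_1/2$. Thus
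$$-J(t_1)\ge m(t_1)\int_{t_0}^{t_1}\sin\sigma\,\frac{dt}t\ge m(t_1)\int_0^{\pi/2}\frac{\sin\sigma\,d\sigma}{\sigma+\pi v_1/2}\ge\frac{m(t_1)}{1+\pi v_1/2}.$$
The last step is Jensen's inequality, since $\sin\sigma$ is a probability density on $[0,\pi/2]$ with mean 1.

If $\theta$ stays negative after $t_1$, then $J(\infty)\le J(t_1)<0$. Otherwise, let $t_2$ be its next zero. We have $J(t_2)\le J(t_1)$, and (12) gives $t\theta'\le\pi v/2$ on $[t_1,t_2]$. Integrating,
$$\frac\pi2\le\frac\pi2\int_{t_1}^{t_2}v\,\frac{dt}t=\frac\pi2\log\frac{m(t_1)}{m(t_2)}.$$
So $m(t_2)\le m(t_1)/e$. Applying (7) at $t_2$, we conclude that
$$J(\infty)\le m(t_1)\left(\frac1{e\max\{1,v_1\}}-\frac1{1+\pi v_1/2}\right)<0,$$
because $e>1+\pi/2$. Step 1 now gives the theorem. ∎

## Appendix C: Proof of Theorem 3

**(i)** The matrix of the form $\Delta_{P_1}$ is $H^T\Pi H-\Pi$. Its eigenvalues are at least $-1$, and its trace is $-\tau_1$, where $\tau_1=\tau+\|d\|^2/n$. For its spectrum, (2) and $\tau_1\ge3$ give
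$$C(a)\le-\tau_1+N(a)\le\frac{\tau_1}3(N(a)-3).$$
Theorem 2 applies, and the inequality is strict because $\tau_1>0$.

**(ii)** Let $Q=H^TH-I$ and $X=g^TQg$. Put $\nu^2=\mathbb EX^2=2\|Q\|_F^2+\tau^2$. Expanding $P_1$ gives
$$\Delta_{P_1}(g)=X+Y-\frac{(d^Tg)^2}n,\qquad Y=-\frac2n(\mathbf 1^Tg)(d^Tg).$$
If $d=0$, Theorem 1 applies directly. Otherwise, observe that $d_j=Q_{jj}+\sum_ih_{ij}(1-h_{ij})$. The last sums are nonnegative and total $\tau$, so
$$0<\|d\|\le\|Q\|_F+\tau\le\sqrt{3/2}\,\nu.$$

Since $d\perp\mathbf 1$, we have $Y=2\|d\|n^{-1/2}g'g''$ for independent standard Gaussians $g',g''$. The product $|g'g''|$ is at most $(g'^2+g''^2)/2$, which is a standard exponential variable. For $\varepsilon=\sqrt{6/n}\log n$, it follows that $\Pr(Y>\varepsilon\nu)\le1/n$.

The Carbery-Wright inequality [12] states that a nonzero polynomial $X$ of degree at most two in independent standard Gaussians satisfies $\Pr(|X|\le\varepsilon\sqrt{\mathbb EX^2})\le c\sqrt\varepsilon$ for all $\varepsilon>0$, with $c$ absolute. Together with Theorem 1, this gives
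$$p\le\Pr(X>0)+\Pr(|X|\le\varepsilon\nu)+\Pr(Y>\varepsilon\nu)\le\frac12+c\sqrt\varepsilon+\frac1n.$$

**(iii)** Use the example following Theorem 1. Only the second opinion changes, so $\Delta_{P_1}$ has rank at most two. Its matrix has trace $-2/n$, and $\Pi e_2$ is an eigenvector with eigenvalue $-1$. The other eigenvalue is therefore $1-2/n$, and
$$p=\Pr\big((1-2/n)g_1^2>g_2^2\big)=\frac2\pi\arctan\sqrt{1-2/n}.\qquad∎$$

## References

[1] E. Biondi, C. Boldrini, A. Passarella and M. Conti, "Dynamics of opinion polarization," arXiv:2206.06134, 2022.

[2] N. E. Friedkin and E. C. Johnsen, "Social influence and opinions," *J. Math. Sociol.*, vol. 15, 1990.

[3] A. Gionis, E. Terzi and P. Tsaparas, "Opinion maximization in social networks," *Proc. SDM*, 2013.

[4] P. Dandekar, A. Goel and D. T. Lee, "Biased assimilation, homophily, and the dynamics of polarization," *Proc. Natl. Acad. Sci. USA*, vol. 110, 2013.

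[5] X. Chen, J. Lijffijt and T. De Bie, "Quantifying and minimizing risk of conflict in social networks," *Proc. KDD*, 2018.

[6] S. He, Z.-Q. Luo, J. Nie and S. Zhang, "Semidefinite relaxation bounds for indefinite homogeneous quadratic optimization," arXiv:math/0701070, 2007.

[7] M. Veraar, "A note on optimal probability lower bounds for centered random variables," arXiv:0803.0727, 2008.

[8] G. J. Székely and N. K. Bakirov, "Extremal probabilities for Gaussian quadratic forms," *Probab. Theory Relat. Fields*, vol. 126, 2003.

[9] J. P. Imhof, "Computing the distribution of quadratic forms in normal variables," *Biometrika*, vol. 48, 1961.

[10] M. Kwaśnicki, "Fluctuation theory for Lévy processes with completely monotone jumps," arXiv:1811.06617, 2018.

[11] Z. B. Charles, M. Farber, C. R. Johnson and L. Kennedy-Shaffer, "Nonpositive eigenvalues of hollow, symmetric, elementwise nonnegative matrices," *SIAM J. Matrix Anal. Appl.*, vol. 34, 2013.

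[12] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, 2001.
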